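# The Minimax Cost of Missing Communication Links in Strongly Convex Welfare Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A fixed number of agents seek to minimize the sum of their unknown utility functions. Each picks a scalar action and measures only its own utility, in Gaussian noise. Collaborative extremum seeking treats such problems over a connected communication graph. We determine what is lost when some or all links are absent, so that agents must signal through their effect on one another's utilities. Suppose that the utilities are smooth, their sum is strongly convex with an interior minimizer, and the agents share a clock. Suppose also that each pairwise influence is detectable on a fixed finite grid and has a strength known up to a fixed factor. Then the minimax regret over $T$ steps is of order**

$$\sqrt T+\max_S\frac{\log\big(1+T\,a(S)^2\,b(S)^2\big)}{b(S)^2}.$$

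**Here $a(S)$ is the strongest influence leaving a set $S$ of agents, and $b(S)$ is the strongest influence or link entering it. The constants do not depend on $T$, the graph or the strengths. If each influence is detectable at every operating point, an extremum seeking scheme that knows neither the strengths nor $T$ attains this order within a factor $\log^3T$. Without that condition, not knowing the strengths can cost a factor of order $T^{1/6}$.**

## I. Introduction

The agents of a multi-agent system (MAS) are usually connected in two ways. The designer installs communication links between them, and the plant lets the action of one change the measurements of another. Distributed algorithms typically use the first kind of connection to compensate for the second. Yet the second also carries information, and this bears on which links are worth installing.

We study this issue in the formulation of Menon and Baras [1]. There are $n$ agents. Agent $i$ chooses $u_i$ and measures the value of an unknown function $f_i(u)$ of the joint action. With actions confined to $U=[-1,1]^n$, their common task is

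$$\min_{u\in U}W(u),\qquad W(u)=\sum_{i=1}^n f_i(u).\tag{P}$$

The solution in [1] joins extremum seeking to dynamic consensus over an undirected, connected graph. When consensus is slowed in the simulations there, the agents settle near a Nash equilibrium. We ask how much welfare *every* algorithm must lose when links are missing.

The wind farm of [1] shows that direction matters. An upstream turbine strongly affects those behind it, but in the wake model it feels nothing in return. The turbines that can measure the harm cannot report it to the turbine that causes it. Between this extreme and symmetric interaction lie systems whose return influence is present but weak.

Finite-time guarantees for (P) are known when a communication network connects the agents [2], [3]. Even a centralized learner suffers regret of order $\sqrt T$ under measurement noise [4]. Signaling through a plant is an old idea [5], and it is used in multiplayer bandits through deliberate collisions [6]. Communication-free bandit learning with continuous actions has been studied for players with a common mean reward [7].

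The closest earlier results concern finite action sets. Marden, Young and Pao [8] reach the welfare optimum without communication under an interdependence condition. Menon and Baras [9] show that strong connectivity of the union of the interaction and communication graphs suffices. These are asymptotic sufficient conditions for exact measurements, in which an influence is either present or absent. To our knowledge, the dependence of optimal performance on the strengths of the influences has not been determined.

The main contribution is a formula for this dependence, sharp up to constants, under the convexity and detectability conditions of Assumptions 1 and 2 (Theorems 1 and 2). It covers every directed communication graph and every known matrix of strengths. It yields a necessary and sufficient condition for sublinear regret, and it shows that every exponent between $1/2$ and $1$ occurs when the strengths scale with the horizon.

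A second contribution concerns unknown strengths. If influences are detectable at every operating point, an extremum seeking scheme is optimal up to logarithms (Theorem 3). In this scheme, an agent spends effort on reporting an externality only up to the welfare at stake. The extra condition cannot be dropped (Theorem 4).

The proofs borrow several ideas. The lower bound combines capacity per unit cost [10] with the entropy bound on estimation error [11]. The upper bound uses optimization with logarithmically many bits [12], interactive coding [13]–[15], and stages resembling those of batched bandits [16].

Section II sets up the model, develops the signaling tools and proves the lower bound. Section III gives the algorithms. Section IV draws consequences for wind farms, and Section V concludes.

### Notation

1) $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $\log$ is the natural logarithm.
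2) $u_S$ and $u_{-S}$ collect the coordinates inside and outside $S$, and $\partial_j=\partial/\partial u_j$.
3) We fix $n\ge2$, numbers $0<\mu\le1\le L$, and a finite set $P\subset[-1,1]$ containing $\pm1$. Unless stated otherwise, the positive constants $c,C$ depend only on these and may change between occurrences.

## II. Inter-Agent Communication Revisited

At step $t=1,2,\dots$, agent $i$ picks $u_i(t)\in[-1,1]$ and measures

$$y_i(t)=f_i(u(t))+w_i(t),$$

where the $w_i(t)$ are independent standard Gaussians. The communication graph $\mathcal G_c$ is directed and may have no edges. Our algorithms send at most one bit per step on an edge, while the lower bounds allow arbitrary messages.

The agents know their indices and share a clock. A *protocol* specifies each agent's actions and messages as functions of its past measurements, the messages it has received, and a shared random seed. Its regret is

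$$R_T=\mathbb E\sum_{t=1}^T\big(W(u(t))-W(u^*)\big),$$

where $u^*$ solves (P).

*Assumption 1:* Each $f_i$ is twice continuously differentiable on $U$, with Hessian of operator norm at most $L$. Also $\nabla^2W\succeq\mu I$ on $U$, and $|u^*|_\infty\le1/2$.

It follows that

$$\tfrac\mu2|u-u^*|^2\le W(u)-W(u^*)\le\tfrac{nL}2|u-u^*|^2.\tag1$$

In particular, no step costs more than $C$. The individual utilities need not be convex.

The strength of the influence of agent $j$ on agent $i$ is a number $\Gamma[i,j]\in[0,1]$ with the following meaning.

*Assumption 2:* For all $i\ne j$, we have $|\partial_jf_i|\le L\,\Gamma[i,j]$ on $U$. Moreover, some $v,v'\in P^n$ that differ only in coordinate $j$ satisfy

$$|f_i(v)-f_i(v')|\ge\Gamma[i,j].\tag2$$

The agents are not told the pair $v,v'$ or the sign of the difference. For polynomials of degree less than $|P|$, the largest such difference and $\sup_U|\partial_jf_i|$ are seminorms with the same kernel, and hence are equivalent. For such utilities, Assumption 2 with $L$ large amounts to a definition of $\Gamma$.

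Let $\mathcal F(\Gamma)$ be the set of utility profiles satisfying both assumptions. A profile has *persistent influences* if (2) holds for all $v,v'\in U$ that differ only in that $v_j=1$ and $v'_j=-1$.

For $i\neq j$, give the *link* $j\to i$ strength $1$ if it is an edge of $\mathcal G_c$, and strength $\Gamma[i,j]$ otherwise. For a nonempty proper set $S$ of agents, let

$$a(S)=\max_{j\in S,\ i\notin S}\Gamma[i,j],$$

and let $b(S)$ be the largest strength of a link entering $S$. Define

$$\Phi_T(a,b)=\frac{\log(1+Ta^2b^2)}{b^2},\qquad \Psi_T=\sqrt T+\max_S\Phi_T\big(a(S),b(S)\big),$$

with $\Phi_T(a,0)=Ta^2$. The function $\Phi_T(a,b)$ is nondecreasing in $a$, nonincreasing in $b$, and nondecreasing and concave in $T$. It satisfies

$$(\log2)\min\{Ta^2,b^{-2}\}\le\Phi_T(a,b)\le\sqrt T\,a/b,\tag3$$

where the upper bound is for $b>0$ and follows from $\log(1+x)\le\sqrt x$.

The algorithms use a description of $\Psi_T$ by paths. Let $\beta_{ij}$ be the maximum, over directed paths from $i$ to $j$, of the smallest link strength on the path.

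*Lemma 2.1:* $\Psi_T=\sqrt T+\max_{i\ne j}\Phi_T(\Gamma[i,j],\beta_{ij})$.

*Proof:* If $j\in S$ and $i\notin S$, every path from $i$ to $j$ enters $S$, so $b(S)\ge\beta_{ij}$. Equality holds when $S$ consists of $j$ and all agents that reach $j$ along links stronger than $\beta_{ij}$. The claim follows from the monotonicity of $\Phi_T$. ■

We next show how to use a link that is not in $\mathcal G_c$.

*Lemma 2.2:* Let Assumption 2 hold and let $p\in(0,1)$. One bit can be sent over a link of known strength $\gamma>0$, with error probability at most $p$, on a fixed schedule of at most $C_p\gamma^{-2}$ steps. Here $C_p$ depends only on $p$, $n$ and $P$.

*Proof:* Only links $j\to i$ outside $\mathcal G_c$ need an argument. For each pair $v,v'\in P^n$ differing only in coordinate $j$, the other agents hold $v_{-j}$. Agent $j$ plays $v_j$ and then $v_j'$, for $m$ steps each, as a pilot. It then repeats these two blocks in the same or the reverse order, according to the bit.

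Agent $i$ computes the difference of the block averages for each pilot and each repetition. It selects the pair with the largest pilot in absolute value and compares the two signs. If all noise terms are smaller than $\gamma/4$ in absolute value, the selected pair has $|f_i(v)-f_i(v')|\ge\gamma/2$, and decoding is correct. The error probability is therefore at most $4|P|^{n+1}e^{-m\gamma^2/64}$. ■

Protecting every bit separately against rare errors would lose a logarithm in the final bound. To avoid this we protect whole conversations. In an *$N$-round conversation*, each participant announces one symbol per round from a fixed finite alphabet. The symbol is a function of its private data and the earlier announcements.

We use Schulman's tree codes [13]. For every finite input alphabet there is a finite output alphabet and, for every length, a causal encoding with one output symbol per input symbol and the following property. If two inputs first differ at position $s$, then for every $t\ge s$ their encodings differ in at least half of the positions $s,\dots,t$. The next proof is a version of the rewinding arguments of [13]–[15].

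*Lemma 2.3:* Let Assumption 2 hold. Let the participants in an $N$-round conversation be strongly connected by links of known positive strengths $\gamma_e$, and let $D>0$. There is a fixed schedule of at most $CN\sum_e\gamma_e^{-2}$ steps after which all participants know the transcript with probability at least $1-2^{-DN}$. Here $C$ also depends on $D$ and the alphabet.

*Proof:* Extend the conversation by dummy rounds and appoint a leader. The leader keeps a tentative transcript, initially empty, with one row of announcements per round. The participants perform $4N$ *exchanges*.

In each exchange the leader sends everyone the next tree-code symbol for its sequence of past edits, beginning with a dummy edit. Each participant decodes the whole sequence by minimum Hamming distance and reconstructs the tentative transcript. It objects if any of its own entries differs from what it would announce after the preceding rows. Otherwise it replies with its next announcement. The leader does the same for itself. If there is an objection, the leader deletes the last row, if any. Otherwise it appends the replies as a new row.

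Call an exchange *corrupt* if some message in it is altered. Call it *bad* if it is corrupt or someone decodes the edits incorrectly. By the tree-code property, every bad exchange ends an interval in which at least a quarter of the exchanges are corrupt. Selecting such intervals greedily from the right covers the bad exchanges by disjoint intervals. Hence there are at most four times as many bad exchanges as corrupt ones.

Consider the length of the longest correct prefix of the tentative transcript, minus the number of rows after it. This quantity falls by at most one in any exchange. It rises by one in an exchange that is not bad, because either a correct row is appended or someone objects to the first wrong row.

Suppose fewer than $N/8$ exchanges are corrupt, so that fewer than $N/2$ are bad. Then the first $N$ rows are correct from the end of exchange $2N$ onward. Each participant recovers them by majority among its last $2N$ reconstructions.

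An exchange relays a bounded number of bits along paths of bounded length. By Lemma 2.2, $C\sum_e\gamma_e^{-2}$ steps suffice to make its conditional probability of corruption at most any fixed $p$. The failure probability is then at most $2^{4N}p^{N/8}$, which is at most $2^{-DN}$ for small $p$. ■

The converse rests on a limit to what a set of agents can learn.

*Lemma 2.4:* Suppose no edge of $\mathcal G_c$ enters $S$, where $S$ may contain all agents. Let $Y$ be the record of the seed and the measurements in $S$ up to time $T$. Fix a function $g$, and put $\Delta(t)=f_S(u(t))-g(u_S(t))$. Let $Q$ be the law that $Y$ would have if the measurements were $g(u_S(t))+w_S(t)$. Then

$$\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,Q\big)\le\tfrac12\,\mathbb E\sum_t|\Delta(t)|^2.$$

The same holds if the record and the sum stop just before a step that is selected on the basis of the earlier record.

*Proof:* The actions $u_S(t)$ are functions of the record before $t$. Given that record, $y_S(t)-g(u_S(t))$ follows a mixture of the laws $\mathcal N(\Delta(t),I)$. Under $Q$ it follows $\mathcal N(0,I)$. Convexity and the chain rule for relative entropy give both claims. ■

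*Theorem 1:* For every $\Gamma$, $\mathcal G_c$, $T\ge1$ and protocol, some quadratic profile in $\mathcal F(\Gamma)$ with persistent influences has $R_T\ge c\,\Psi_T$.

*Proof:* Start from

$$f_k^0(u)=\tfrac\mu2u_k^2+\tfrac34\sum_{l\ne k}\big(\Gamma[k,l]u_l-\Gamma[l,k]u_k\big).$$

These functions sum to $\frac\mu2|u|^2$. For indices $i,j$ chosen below, subtract $\mu\theta u_j$ from $f_i^0$, with $\theta$ uniform on $[-\eta,\eta]$. Then $u_j^*=\theta$, and the other coordinates of $u^*$ vanish. The regret averaged over $\theta$ is

$$\bar R=\tfrac\mu2\,\mathbb E\sum_t|u(t)-u^*|^2.$$

Let $Y$ be a record that determines the actions of agent $j$, and let $I$ be the mutual information between $\theta$ and $Y$. Every estimate of $\theta$ from $Y$ has mean squared error at least $e^{2h(\theta|Y)}/(2\pi e)$, where $h$ is differential entropy [11, Sec. 8.6]. Hence

$$\bar R\ge\frac{\mu}{\pi e}\,T\eta^2e^{-2I}.\tag4$$

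Also, $I\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y|\theta)\,\|\,Q)$ for every $Q$ that does not depend on $\theta$.

First take $i=j=1$ and $\eta=T^{-1/4}/2$. Apply Lemma 2.4 to all agents with $g=f^0$. Since $|\Delta|^2\le2\mu^2\eta^2\big((u_1-\theta)^2+\eta^2\big)$, we obtain $I\le\bar R/(2\sqrt T)+1/16$. Either $\bar R\ge\sqrt T$ or $I\le1$. In both cases $\bar R\ge c\sqrt T$, as in [4].

Now fix $S$, and write $a=a(S)$ and $b=b(S)$. If an edge of $\mathcal G_c$ enters $S$, then $b=1$ and $\Phi_T(a,b)\le\sqrt T$. So suppose that no edge enters, and that $a>0$. Choose $j\in S$ and $i\notin S$ with $\Gamma[i,j]=a$, and take $\eta=a/4$. The slope of $f_i$ in $u_j$ lies in $[a/2,a]$, so the profile is in $\mathcal F(\Gamma)$ and has persistent influences.

Apply Lemma 2.4 with $g(u_S)=f_S^0(u_S,0)$. Since $u^*_{-S}=0$, we have $|\Delta|^2\le n^2b^2|u-u^*|^2$, and therefore $I\le n^2b^2\bar R/\mu$. In other words, all information that reaches $S$ is paid for in regret. By (4),

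$$\bar R\ge c_1Ta^2e^{-c_2b^2\bar R},\qquad c_1=\frac{\mu}{16\pi e},\quad c_2=\frac{2n^2}\mu.$$

For $b=0$ this gives $\bar R\ge c_1\Phi_T(a,0)$. For $b>0$, put $z=b^2\bar R$. Then

$$1+Ta^2b^2\le(1+z/c_1)e^{c_2z}\le e^{(c_2+1/c_1)z},$$

so $\bar R\ge c\,\Phi_T(a,b)$. Taking the largest of these lower bounds proves the theorem. ■

## III. Collaborative Optimization Through the Utilities

### A. Known Strengths

The algorithm confines $u^*$ to successively smaller boxes. In each box the agents first survey their own utilities and then confer to select the next box. Weak links are admitted only in late stages, when few bits remain to be sent and a mistake is cheap.

*Theorem 2:* For every $\Gamma$, $\mathcal G_c$ and $T\ge1$, there is a protocol with $R_T\le C\,\Psi_T$ for all profiles in $\mathcal F(\Gamma)$.

*Proof:* Write $\Psi=\Psi_T$. If $\Psi>T/4$, any constant action suffices. Otherwise choose $\epsilon\in\{1/2,1/4,\dots\}$ with $\Psi\le T\epsilon^2<4\Psi$. Fix integers $K$ and $\ell_0$ such that

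$$K^2\ge4n^2(L+8)/\mu,\qquad \ell_0\ge2(n+4),\qquad 2^{\ell_0/6}\ge LK^2.$$

A stage starts with a radius $\rho=2^\ell\epsilon$ and a center $\hat u\in[-1/2,1/2]^n$, of which agent $i$ stores $\hat u_i$. Initially $\hat u=0$ and $\rho=1/2$. The intended invariant is $|\hat u-u^*|_\infty\le\rho$. If $\ell<\ell_0$, the agents hold $\hat u$ for the remaining time. Otherwise they set

$$N=\Big\lfloor\frac{\ell}{n+4}\Big\rfloor\ge\frac{\ell}{2(n+4)},\qquad h=\frac{2^{-N}\rho}{K},$$

perform the steps below, and replace $\ell$ by $\ell-N$. We describe the steps assuming that the invariant holds.

*Step 1: Clusters.* Call a link *usable* if its squared strength is at least $\ell/(2\Psi)$. The *clusters* are the strongly connected components formed by the usable links. We claim that

$$|\partial_jf_i|\le h^2/\rho\quad\text{whenever $i$ and $j$ lie in different clusters.}\tag5$$

Suppose $\Gamma[i,j]>h^2/(L\rho)$. Since $N\le\ell/6$, the choice of $\ell_0$ gives $\Gamma[i,j]>2^{\ell/2}\epsilon$. Using $\Psi^2\ge T$,

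$$\Gamma[i,j]^2>2^\ell\Psi/T\ge2^\ell/\Psi,$$

so the link $j\to i$ is usable. If $\beta_{ij}^2<\ell/(2\Psi)$, then

$$\Phi_T(\Gamma[i,j],\beta_{ij})\ge\frac{2\Psi}{\ell}\log\big(1+2^{\ell-1}\ell\big)>\Psi,$$

contrary to Lemma 2.1. Thus a usable path also leads from $i$ to $j$, and the two agents share a cluster. Assumption 2 now gives (5).

*Step 2: Survey.* The agents visit each point $\hat u+z$ with $z\in h\mathbb Z^n\cap[-\rho,\rho]^n$, staying for $\lceil C\ell h^{-4}\rceil$ steps. These points lie in $U$, and there are at most $(3K)^n2^{nN}$ of them. For a suitable $C$, all averages of all agents are accurate to within $h^2$ with probability at least $1-8^{-\ell}$. By (1), the regret of the survey is at most

$$C\ell\,2^{nN}h^{-4}\rho^2\le C\ell\,2^{(n+4)N}\rho^{-2}\le C\ell\,2^{-\ell}\epsilon^{-2}\le C\ell\,2^{-\ell}\Psi.\tag6$$

*Step 3: Conference.* Fix a cluster $J$. For an offset $z\in[-\rho,\rho]^J$ on the grid, let $F_i(z)$ be agent $i$'s average at $(\hat u_J+z,\hat u_{-J})$. Put

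$$V(z)=W(\hat u_J+z,\,u^*_{-J})-W(u^*),\qquad z^*=u_J^*-\hat u_J.$$

By (5), replacing $\hat u_{-J}$ by $u^*_{-J}$ changes each $f_i$ with $i\in J$ by at most $nh^2$. Likewise, replacing $z$ by $0$ changes each $f_i$ with $i\notin J$ by at most $nh^2$. After an accurate survey there is therefore a number $V_0$, independent of $z$, such that

$$\Big|\sum_{i\in J}F_i(z)-V(z)-V_0\Big|\le(n^2+n)h^2.\tag7$$

The cluster holds the following conversation, starting from $z^0=0$. In round $s=0,\dots,N-1$, put $r=2^{-s}\rho$ and $q=(r/K)^2\ge h^2$. The *candidates* are the points $z\in(r/K)\mathbb Z^J$ with $|z-z^s|_\infty\le r$ and $|z|_\infty\le\rho$. There are at most $(2K+1)^n$ of them, and all were surveyed. For each candidate, agent $i$ announces $\lfloor F_i(z)/q\rfloor$ modulo a fixed integer $M>12n^2LK^2$. The alphabet thus has bounded size.

Let $k(z)=\sum_{i\in J}\lfloor F_i(z)/q\rfloor$. By (7),

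$$|qk(z)-V(z)-V_0|\le2n^2q.$$

Suppose inductively that $|z^s-z^*|_\infty\le r$. By (1), every candidate has $0\le V(z)\le2n^2LK^2q$. The values of $k$ at any two candidates therefore differ by less than $M/2$, so the announcements determine these differences. The cluster takes $z^{s+1}$ to be the first candidate, in a fixed order, that minimizes $k$.

Some candidate is within $r/K$ of $z^*$ in each coordinate, and has $V\le n^2Lq/2$. Hence

$$\tfrac\mu2|z^{s+1}-z^*|^2\le V(z^{s+1})\le n^2(L/2+4)q.$$

The choice of $K$ gives $|z^{s+1}-z^*|\le r/2$, which completes the induction.

The clusters take turns carrying out their conversations by Lemma 2.3, with $D=6(n+4)$. Each fails with probability at most $8^{-\ell}$. Agent $i$ then replaces $\hat u_i$ by the projection of $\hat u_i+z_i^N$ onto $[-1/2,1/2]$, which restores the invariant. If the data or the transcript are wrong, the agent still selects some candidate in each round, so its center moves by at most $\rho$.

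*Step 4: Total regret.* The schedule is deterministic, and truncating it at time $T$ only reduces the regret.

A link of strength $\gamma$ is usable only when $\ell\le2\Psi\gamma^2$. Each stage lowers $\ell$ by $N$, so the values of $N$ in those stages sum to at most $2\Psi\gamma^2$. By Lemma 2.3, all conferences together occupy at most $C\Psi$ steps.

The stages have distinct integer values of $\ell$. By (6), the surveys up to and including the first failed stage cost at most $C\Psi$ in total.

The first failure occurs in a given stage with probability at most $(n+1)8^{-\ell}$. The later radii sum to at most that stage's $\rho$, so all later actions outside conferences satisfy $|u-u^*|_\infty\le3\rho$. They cost at most $CT\rho^2\le C4^\ell\Psi$. The expected cost of failures is thus at most $C\Psi\sum_\ell2^{-\ell}$.

If no stage fails, holding the final center costs at most $CT\epsilon^2\le C\Psi$. ■

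Theorems 1 and 2 show that the minimax regret over $\mathcal F(\Gamma)$ lies between $c\Psi_T$ and $C\Psi_T$. Lemma 2.1 and (3) give three consequences.

1) Fix $\Gamma$ and $\mathcal G_c$, and let $T\to\infty$. The minimax regret has order $\sqrt T$ if $\beta_{ij}>0$ whenever $\Gamma[i,j]>0$. Otherwise it has order $T$.
2) If $a(S)\le A\,b(S)$ for all $S$, then $\Psi_T\le(1+A)\sqrt T$, however weak the influences are. This condition resembles cut balance in consensus theory [17].
3) For two agents without communication, take $\Gamma[2,1]=1$ and $\Gamma[1,2]=T^{-s/2}$, with $s\in[1/2,1)$ fixed. The minimax regret has order $T^s\log T$.

### B. Unknown Strengths

We now return to dithering and gradient descent as in [1], with consensus replaced by signaling. An agent that measures an externality reports it with doubling effort. It stops when the report is acknowledged or the effort would exceed the welfare at stake.

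A *swing* of length $m$ and sign $\sigma\in\{\pm1\}$ consists of playing $\sigma$ for $m$ steps and $-\sigma$ for $m$ steps. A listener's *block difference* is the difference of its averages over these two blocks. An agent that is neither dithering nor swinging holds its current estimate $\hat u_i$, initially zero.

Put $\kappa=1-\mu/(nL)$. Iteration $k=0,1,\dots$ uses

$$\tau=\tau_k=\lceil16\kappa^{-k/2}\rceil,\quad h=\tau^{-1/4},\quad\lambda=\log\tau,\quad\vartheta(m)=\sqrt{12\lambda/m}.$$

All time slots below are reserved whether or not they are used.

1) *Dither.* Each agent $j$ in turn plays $\hat u_j+h$ and $\hat u_j-h$, for $\tau$ steps each. Agent $i$ divides its block difference by $2h$ to obtain $g_{ij}$. For $i\ne j$, it clips $g_{ij}$ to $[-L,L]$ and rounds it toward zero to a multiple of $h$. The result is a word of a fixed length, at most $C\lambda$ bits.

2) *Report.* For each ordered pair $i\ne j$, the agents go through the levels $m=1,2,4,\dots$ with $m\le\tau$. Agent $i$ *opens* level $m$ if $m\le\tau g_{ij}^2$ and it has heard no acknowledgment for this word.

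   A level consists of $n-1$ sweeps, each with one slot per agent. Agent $i$ transmits in its slots if it opened the level. Any other agent transmits if it has already accepted the word at this level. A transmission is a pilot swing of sign $+1$ followed by one swing per bit, all of length $m$. The word is also sent along the sender's edges in $\mathcal G_c$. A listener accepts it if it arrives along an edge, or if all block differences in the slot exceed $\vartheta(m)$ in absolute value. In the latter case it reads the signs relative to the pilot.

   If $j$ has accepted the word, it ends the level with a swing of length $\lceil\sqrt\tau\rceil$. Agent $i$ hears this acknowledgment if its block difference exceeds $\vartheta(\lceil\sqrt\tau\rceil)$ in absolute value.

3) *Descend.* Agent $j$ adds to $g_{jj}$ the words $g_{ij}$ that it accepted, each once. It subtracts $1/(nL)$ times this sum from $\hat u_j$ and projects onto $[-1/2,1/2]$.

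The scheme uses only $n$, $\mu$, $L$, and each agent's index and own edges.

*Theorem 3:* For every $\Gamma$ and $\mathcal G_c$, and every profile in $\mathcal F(\Gamma)$ with persistent influences, the scheme satisfies $R_T\le C\,\Psi_T\log^3T$ for all $T\ge2$.

*Proof:* Call an iteration *regular* if the noise in every scheduled block difference is at most $\vartheta(m)$ in absolute value, where $m$ is the block length. There are at most $C\lambda^2$ such differences, and each violates its bound with probability at most $2\tau^{-3}$. So, independently of the past, an iteration is regular with probability at least $1-C\tau^{-2}$.

Consider a regular iteration. Then $|g_{ij}-\partial_jf_i(\hat u)|\le C\sqrt\lambda\,h$ for all $i,j$. For $i\ne j$ this gives

$$\tau g_{ij}^2\le C\big(\tau\Gamma[i,j]^2+\lambda\sqrt\tau\big).\tag8$$

By (3) and Lemma 2.1, it follows that

$$\min\{\tau g_{ij}^2,\ \lambda\beta_{ij}^{-2}\}\le C\lambda\Psi_\tau.\tag9$$

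A silent slot produces no acceptance or acknowledgment. A block difference above its threshold has the correct sign, so accepted words are correct. By persistence, a word crosses every link stronger than $2\vartheta(m)$. Thus an opened level $m>48\lambda\beta_{ij}^{-2}$ delivers the word to $j$. Let $m^*$ be the least power of two with this property, so that $m^*\le96\lambda\beta_{ij}^{-2}$. If $\beta_{ij}=0$, put $m^*=\infty$.

We first bound the effort. Every opened level has $m\le\tau g_{ij}^2$. If $\Gamma[i,j]>2\vartheta(\lceil\sqrt\tau\rceil)$, acknowledgments are heard, so also $m\le m^*$, and (9) gives $m\le C\lambda\Psi_\tau$. Otherwise (8) gives $m\le C\lambda\sqrt\tau$. Summing over levels, swings occupy at most $C\lambda^2\Psi_\tau$ steps.

Next we bound the omitted terms. If $g_{ij}$ is not delivered, then $m^*>\min\{\tau,\tau g_{ij}^2\}\ge\tau g_{ij}^2/L^2$. By (9), $\tau g_{ij}^2\le C\lambda\Psi_\tau$. Hence the vector of sums in the descent step differs from $\nabla W(\hat u)$ by a vector $\xi$ with $|\xi|^2\le C\lambda\Psi_\tau/\tau$.

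Let $e_k=|\hat u-u^*|$ at the start of iteration $k$. The exact projected gradient step is a $\kappa$-contraction fixing $u^*$. So $e_{k+1}^2\le\kappa e_k^2+C|\xi|^2$ in a regular iteration, and $e_{k+1}^2\le n$ always. Therefore

$$\mathbb Ee_{k+1}^2\le\kappa\,\mathbb Ee_k^2+C\,\Psi_{\tau_k}\log\tau_k/\tau_k.$$

Since $16\kappa^{-k/2}\le\tau_k\le17\kappa^{-k/2}$ and $\Psi_\tau$ is nondecreasing, this yields $\tau_k\mathbb Ee_k^2\le C\Psi_{\tau_k}\log\tau_k$.

An iteration lasts between $\tau$ and $C\lambda\tau$ steps. By (1), its expected regret is at most

$$C\lambda\tau\big(\mathbb Ee_k^2+h^2+\tau^{-2}\big)+C\lambda^2\Psi_\tau\le C\lambda^2\Psi_\tau.$$

At most $C\log T$ iterations begin by time $T$, and each has $\tau\le16T$. Concavity gives $\Psi_{16T}\le16\Psi_T$, and the theorem follows. ■

Persistence lets an agent listen while holding its best action. Without it, listening may be costly, and an agent may not know whether there is anything to hear.

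*Theorem 4:* Let $n=2$, $\mu=1/2$, $L=2$ and $T\ge512$, and let $\mathcal G_c$ have no edges. For every protocol there are a matrix $\Gamma$ and a quadratic profile in $\mathcal F(\Gamma)$ with $R_T\ge c\,T^{1/6}\Psi_T$.

*Proof:* Put $b=T^{-1/3}$. For $\sigma\in\{0,1\}$, let

$$f_1=\tfrac12u_1^2+\tfrac b2u_1u_2,\qquad f_2=\tfrac12u_2^2-\tfrac\sigma4u_1,$$

with $\Gamma[1,2]=b$ and $\Gamma[2,1]=\sigma/2$. Both assumptions hold. For $\sigma=0$, we have $u^*=0$ and $\Psi_T\le2\sqrt T$. For $\sigma=1$, we have $u_1^*\in[1/4,1/3]$ and $\Psi_T\le CT^{2/3}\log T$.

If the regret for $\sigma=0$ exceeds $T^{2/3}/100$, we are done. Otherwise, by (1) and Markov's inequality, the event

$$E=\Big\{\sum_{t\le T}u_1(t)^2\le T^{2/3}/8\Big\}$$

has probability at least $0.68$ for $\sigma=0$.

Stop the record of agent 1 just before the step at which the running sum first exceeds $T^{2/3}/8$. The stopped record determines $E$. By Lemma 2.4 with $g=u_1^2/2$, its law under either $\sigma$ has relative entropy at most $1/64$ from the same $Q$. By Pinsker's inequality, the two laws are within $0.18$ in total variation. So $E$ has probability at least $1/2$ for $\sigma=1$. On that event,

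$$\sum_t(u_1(t)-u_1^*)^2\ge T/32-T^{2/3}/8\ge T/64.$$

The regret for $\sigma=1$ is therefore at least $T/512\ge cT^{1/6}\Psi_T$. ■

## IV. Wind Farm Power Maximization

### A. Wind Farm Model

Consider a row of turbines numbered in the direction of the wind, each in the wakes of all earlier ones. In the model used in [1], the power of turbine $i$ is proportional to

$$u_i(1-u_i)^2\Big(1-\sqrt{\textstyle\sum_{j<i}(u_jC[j,i])^2}\Big)^3.$$

Here $u_i$ is the axial induction factor and the $C[j,i]>0$ are wake coefficients. Let $f_i$ be the negative of this power.

Suppose the farm has an interior optimum with nonsingular Hessian and positive wind speeds. Restrict the actions to a small box around it, and rescale the box to $U$. Each power then has a nonvanishing derivative in every upstream action and is independent of the downstream actions. For suitable constants, Assumptions 1 and 2 hold with persistent influences, and $\Gamma[i,j]>0$ exactly when $j<i$. The upper bounds thus apply to this model locally. The lower bound concerns the class $\mathcal F(\Gamma)$ that contains it.

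### B. Which Links Are Needed

A wake enters every nonempty proper set of turbines except the front segments $\{1,\dots,k\}$. The minimax regret therefore has order $\sqrt T$ if an edge of $\mathcal G_c$ enters each front segment with $k<n$, and order $T$ otherwise.

In particular, a single one-way link from the last turbine to the first gives the same order in $T$ as a centralized controller. The wakes carry all the other messages.

### C. Weak Upstream Influence vs. an Explicit Link

Now modify $\Gamma$ to allow a small upstream effect. Suppose that each turbine influences the next with strength at least a fixed $\gamma>0$. Suppose that it influences the previous one with strength $b\le\gamma$, and that no upstream influence exceeds $b$.

Without communication, front segments have $a(S)\in[\gamma,1]$ and $b(S)=b$, while all other sets have $b(S)\ge\gamma$. With constants that also depend on $\gamma$, the minimax regret has order

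$$\sqrt T+b^{-2}\log(1+Tb^2).$$

Adding the link from the last turbine to the first reduces this to order $\sqrt T$. So the link improves the order of the regret exactly when $b=o\big(T^{-1/4}\sqrt{\log T}\big)$.

## V. Conclusion

Under Assumptions 1 and 2, the cost of missing links is governed by one cut of the MAS, through the influence that crosses it in one direction and the best signal path in the other. The resulting formula is sharp up to constants when the strengths are known. For unknown strengths it is attained up to logarithms if the influences are persistent, and it cannot be attained in general.

The analysis assumes static utilities, Gaussian noise and a common clock. The constant in Theorem 2 grows at least exponentially with $n$, and the optimal dependence on $n$ remains open. So does the question of whether any logarithmic loss is necessary in Theorem 3.
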